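\documentclass[a4paper,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ex}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Eigenbundles and the Receptive Field of\\ Convolutional Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An optimal linear convolutional autoencoder with unbounded filters performs principal component analysis at each frequency. We determine how much is lost when the filters have radius $R$. Under a spectral gap, for every crystallographic symmetry group and every type of latent feature, the excess risk either decays faster than all powers of $R$ or has exact order $R^{-j}$. The exponent $j$ is an integer, and it is a topological invariant of a vector bundle over the frequency torus. It follows that equivariant hidden layers can be costly even when the data is exactly symmetric: we give a Gaussian field that an ordinary convolutional autoencoder compresses without loss, while every steerable autoencoder of the same width has risk at least of order $R^{-2}$. For downsampling autoencoders, where the gap closes, we prove under a transversality condition that the exponent is $2$.
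\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

The basic theorem about autoencoders says that a linear autoencoder with $q$ hidden units can do exactly as well as principal component analysis (PCA) with $q$ components \cite{baldi,bourlard}. The least possible risk is therefore a function of the eigenvalues of the data covariance.

\emph{Convolutional autoencoders} are used for signals, images and other data on a lattice. If the data is stationary and the filters are unrestricted, the optimum is again known. It is Brillinger's dynamic PCA \cite[Chapter 9]{brillinger} or, when the encoder downsamples, the principal component filter bank \cite{tsatsanis}. These ideal filters generally have infinite support, whereas a network has a receptive field of finite radius $R$, set by its depth and kernel size. The convolutional version of the basic theorem thus requires an answer to the following problem: how fast does the least risk at radius $R$ approach the ideal risk?

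\emph{Steerable networks} \cite{cohen2017,cohen2019} also commute with the rotations and reflections of the lattice, and they achieve this by making each layer equivariant. Whether this layerwise design gives anything away is a recurring question \cite{agrawal,bokman,elesedy}. For autoencoders, it asks whether symmetric data can always be compressed as well by an equivariant encoder as by an unconstrained one.

We answer both questions for linear networks, under the spectral assumptions stated below. There are three main results.
\begin{itemize}
\item If the retained eigenvalues are separated from the others, the excess risk has exact order $R^{-j}$ for an integer $j$, or else decays faster than every power (Theorem \ref{thm:main}). The exponent is determined by the topology of the eigenspaces, so it cannot be read from the eigenvalues. This holds in all dimensions and for all crystallographic groups.

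\item Ordinary convolutions always have the fast rate in dimension at most three, and their worst rate in higher dimensions is $R^{-4}$ (Corollary \ref{cor:ordinary}). Steerable convolutions can be slow already in the plane, for all latent types of the given width (Corollary \ref{cor:steerable}).

\item For strided autoencoders on scalar data whose aliases cross transversally, the excess risk is $R^{-2+o(1)}$. This holds for every dimension, stride and bottleneck width (Theorem \ref{thm:stride}).
\end{itemize}

We know of no earlier matching upper and lower bounds for this problem. Brillinger proved decay of the ideal filters for time series with distinct eigenvalues. Later work on functional and spatial data truncates the ideal filters \cite{hormann,kuenzer}, and finite filters have also been fitted directly \cite{pena}. In signal processing, principal component filter banks of finite order need not exist \cite{kirac}, and the approach to the ideal bank has been studied numerically \cite{tkacenko}. Equivariant linear autoencoders without a locality constraint are analyzed in \cite{kohn}. Known topological obstructions to autoencoding concern the shape of the data manifold \cite{batson,paluzo}, while ours occur for Gaussian data.

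The closest mathematical results come from solid state physics, where the topology of a Bloch bundle decides whether it has well localized Wannier functions \cite{bradlyn,monaco,panati,po}. We take from that literature the principle that topology obstructs localization. Remark \ref{rem:wannier} explains what has to be added to obtain the risk of an autoencoder.

Section \ref{sec:foundations} defines the networks and their risk. Section \ref{subsec:bundle} introduces the exponent $j$, and Sections \ref{subsec:skeleta}--\ref{subsec:band} develop the geometric and analytic tools. The main theorem and its consequences are in Section \ref{subsec:law}, and strides are treated in Section \ref{subsec:stride}. Section \ref{sec:discussion} discusses what remains open.

\section{Foundations of convolutional autoencoders}\label{sec:foundations}

This section translates the problem into the frequency domain. We write $\T^d=\R^d/2\pi\Z^d$, and $|X|$ for the normalized Haar measure of $X\subseteq\T^d$. Matrix norms are Frobenius norms. Positive constants $c,C$ may change from line to line. They may depend on the data and on the feature spaces, but never on $R$ or on the weights of the network.

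\subsection{Feature spaces and equivariant layers}

The Fourier transform $\hat f(\omega)=\sum_x f(x)e^{-i\omega\cdot x}$ turns a convolution into multiplication by a matrix-valued function, its \emph{symbol}. The kernel is supported in $[-R,R]^d$ precisely when the symbol is a trigonometric polynomial of degree at most $R$ in each variable. We then say that the symbol has \emph{degree at most $R$}.

Let $G$ be a group that contains $\Z^d$ as a normal subgroup of finite index. Examples are $\Z^d$ itself and all crystallographic groups.

\begin{definition}
A \emph{feature space with $n$ channels} is an orthogonal representation $\pi$ of $G$ on $\ell^2(\Z^d,\R^n)$ in which $\Z^d$ acts by shifts and each $\pi(g)$ preserves finiteness of supports. It is \emph{standard} if it is a finite direct sum of representations induced from finite-dimensional orthogonal representations of finite subgroups $H\le G$.
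\end{definition}

In the standard case, the channels are obtained by choosing one site in each $\Z^d$-orbit of $G/H$ and an orthonormal basis in the fiber over that site. These are the spaces of sections of homogeneous vector bundles that are used in equivariant networks \cite{aronsson,cohen2019}. They include scalar, vector and regular features, placed on vertices, edges or faces.

Conjugation by $g\in G$ acts on $\Z^d$ by a matrix $A_g\in GL(d,\Z)$. The operator $\pi(g)$ is a finitely supported orthogonal convolution followed by $f\mapsto f\circ A_g^{-1}$. With $g\omega=A_g^{-\top}\omega$, we therefore have
\[
\widehat{\pi(g)f}(g\omega)=U_g(\omega)\hat f(\omega)
\]
for a unitary trigonometric polynomial $U_g$. Let a second feature space have matrices $U_g'$. A symbol $M$ defines a real, $G$-equivariant layer from the first space to the second if and only if
\begin{equation}\label{eq:equivariant}
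M(g\omega)=U_g'(\omega)M(\omega)U_g(\omega)^*,\qquad M(-\omega)=\overline{M(\omega)}.
\end{equation}
We call such symbols \emph{equivariant}. Their products and adjoints are again equivariant.

Translations contribute the same scalar to $U_g$ and $U_g'$. Thus \eqref{eq:equivariant} expresses invariance under the \emph{finite} group $\Gamma=G/\Z^d\times\{\pm1\}$. We fix a $\Gamma$-invariant flat metric on $\T^d$, and write $\langle M\rangle$ for the average of a symbol over $\Gamma$. If $M$ has degree at most $L\ge1$, then $\langle M\rangle$ has degree at most $CL$. If $u$ is equivariant, then
\begin{equation}\label{eq:average}
\|\langle M\rangle(\omega)-u(\omega)\|\le\max_{\gamma\in\Gamma}\|M(\gamma\omega)-u(\gamma\omega)\|.
\end{equation}

\subsection{Autoencoders and principal components}

The data is a centered random field $\xi:\Z^d\to\R^n$ whose covariance operator commutes with $\pi$. The symbol $S$ of this operator is the \emph{spectral density}, and its eigenvalues are $\lambda_1(\omega)\ge\dots\ge\lambda_n(\omega)\ge0$. Fix a second feature space with $q<n$ channels, the \emph{latent space}.

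\begin{definition}
An \emph{autoencoder of radius $R$} is a pair of equivariant symbols $E:\T^d\to\C^{q\times n}$ and $D:\T^d\to\C^{n\times q}$ of degree at most $R$. Its \emph{risk} is
\begin{equation}\label{eq:risk}
\mathbb{E}\,\|\xi(0)-(DE\xi)(0)\|^2=\int_{\T^d}\|(I-DE)S^{1/2}\|^2\,d\omega .
\end{equation}
\end{definition}

Deep linear networks are included, with $R$ the radius of the receptive field on either side of the bottleneck. Since $DE$ has rank at most $q$, the Eckart--Young theorem gives
\[
e(\omega):=\|(I-DE)S^{1/2}\|^2-\sum_{i>q}\lambda_i(\omega)\ge0 .
\]
The integral of the subtracted sum is the risk of dynamic PCA. We call $\int e$ the \emph{excess risk}, and define
\[
\Ex(R)=\inf\Big\{\int_{\T^d}e\,d\omega\ :\ (E,D)\text{ is an autoencoder of radius }R\Big\}.
\]
We need the following stable form of the Eckart--Young theorem.

\begin{lemma}\label{lem:pca}
Fix $\omega$. Let $P$ project onto $q$ leading eigenvectors of $S$, and let $Q$ be an orthogonal projection of rank $q$ whose range contains that of $DE$. Then
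\[
e\ge\lambda_n\|DE-Q\|^2+\tfrac12(\lambda_q-\lambda_{q+1})\|Q-P\|^2 .
\]
\end{lemma}

\begin{proof}
The matrices $I-Q$ and $Q-DE$ have orthogonal ranges, so
\[
e=\|(Q-DE)S^{1/2}\|^2+\tr\big((P-Q)S\big).
\]
The first term is at least $\lambda_n\|DE-Q\|^2$. Write $S-\lambda_{q+1}I=S_+-S_-$, where $S_+\ge(\lambda_q-\lambda_{q+1})P$ is supported on the range of $P$ and $S_-\ge0$ on its orthogonal complement. As $\tr P=\tr Q$, the second term equals $\tr((I-Q)S_+)+\tr(QS_-)$. Now use $\tr((I-Q)P)=\frac12\|Q-P\|^2$.
\end{proof}

\section{The cost of a finite receptive field}

We will see that a good encoder must be injective on the leading eigenspace at most frequencies. Topology may force injectivity to fail somewhere, and a symbol of degree $R$ cannot confine such a failure to a region much thinner than $1/R$. This section makes both statements quantitative.

\subsection{The eigenbundle}\label{subsec:bundle}

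\begin{definition}\label{def:separated}
The spectral density $S$ is \emph{separated} in either of the following cases.
\begin{enumerate}
\item[(a)] $S$ is smooth and positive definite, and $\lambda_q>\lambda_{q+1}$ everywhere. We then set $r=q$.
\item[(b)] $S$ is a trigonometric polynomial of constant rank $r$, where $1\le r\le q$.
\end{enumerate}
\end{definition}

Case (a) describes noisy data with a spectral gap. Case (b) describes noiseless data that obeys linear constraints, and it allows spare latent channels. We assume that $S$ is separated until Section \ref{subsec:stride}.

Let $P(\omega)$ project onto the $r$ leading eigenvectors of $S(\omega)$. This is a smooth equivariant symbol, which is real analytic if $S$ is. Its ranges $\V_\omega$ form a vector bundle $\V$ over $\T^d$, the \emph{eigenbundle}. By a \emph{polyhedron} we mean a finite union of closed affine simplices in $\T^d$. The empty polyhedron has codimension $\infty$.

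\begin{definition}\label{def:degree}
An \emph{embedding} over a $\Gamma$-invariant set $X\subseteq\T^d$ is a continuous equivariant map $u:X\to\C^{q\times n}$ such that $u(\omega)$ is injective on $\V_\omega$ for every $\omega\in X$. The \emph{obstruction degree}
\[
j\in\{0,1,\dots,d\}\cup\{\infty\}
\]
is the largest codimension of an invariant polyhedron whose complement carries an embedding.
\end{definition}

The obstruction degree depends only on the latent space and on the equivariant isomorphism class of $\V$. Any embedding $u$ can be \emph{normalized}, by passing to
\begin{equation}\label{eq:normalize}
w=uP\,(Pu^*uP+I-P)^{-1/2},\qquad w^*w=P .
\end{equation}
The pair $(E,D)=(w,w^*)$ has $e=0$ wherever it is defined.

\begin{example}
Let $G$ be generated by the translations and the reflection of $\Z$. Place white noise on the edges, and record at each vertex the sum and the difference of the two adjacent values. Then $\V_\omega$ is spanned by $(\cos\frac\omega2,\,i\sin\frac\omega2)$. If the latent space is one scalar on the vertices, the symbol $(1,0)$ is an embedding away from $\omega=\pi$. The second entry of any equivariant symbol is odd, so every such symbol annihilates $\V_\pi$. Hence $j=1$. One scalar on the edges gives $j=\infty$.
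\end{example}

\subsection{Dual skeleta}\label{subsec:skeleta}

Our goal in this part is to replace an embedding defined outside an arbitrary small set by a well behaved embedding defined outside a polyhedron. Choosing a generic skeleton and extending radially from it is a technique from geometric measure theory and the theory of Sobolev maps \cite{bethuel,federer,hang}. Here the skeleton must be $\Gamma$-invariant, so it cannot simply be translated at random.

Take the Voronoi decomposition of $\T^d$ with respect to the points of order dividing a large integer, and subdivide it barycentrically. The result is an invariant triangulation by affine simplices, which we fix. An element of $\Gamma$ that preserves a simplex fixes it pointwise, because the vertices of the simplex come from cells of different dimensions.

A \emph{choice of centers} $b$ assigns an interior point $b_\tau$ to every simplex $\tau$, with $b_{\gamma\tau}=\gamma b_\tau$. The simplices $[b_{\tau_0},\dots,b_{\tau_l}]$, for chains $\tau_0\subsetneq\dots\subsetneq\tau_l$, form a subdivision. For $0\le i\le d$, the \emph{dual skeleton} $N_i(b)$ is the union of those with $\dim\tau_0\ge d-i$. It is an invariant polyhedron of dimension $i$, and $N_d(b)=\T^d$.

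\begin{lemma}\label{lem:avoid}
There is $c_0>0$ with the following property. If $0\le i\le d$, $0<\delta\le1$, and $B\subseteq\T^d$ is covered by at most $c_0\delta^{i-d}$ balls of radius $\delta$, then $N_i(b)\cap B=\emptyset$ for some choice of centers $b$.
\end{lemma}

\begin{proof}
Pick one simplex $\tau$ from each orbit. Independently for each of them, choose $b_\tau$ uniformly among the points whose barycentric coordinates in $\tau$ are all at least $1/(2d+2)$. Extend this choice by $\Gamma$, which is possible because stabilizers act trivially. By the union bound, it suffices to prove
\begin{equation}\label{eq:hit}
\mathbb{P}\big(\dist(y,[b_0,\dots,b_i])\le\delta\big)\le C\delta^{d-i}
\end{equation}
for every point $y$ and every chain $\tau_0\subset\dots\subset\tau_i$ with $\dim\tau_l=d-i+l$. Here $b_l=b_{\tau_l}$. These centers are independent, since their simplices have different dimensions.

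Lift $\tau_i$ to $\R^d$. Only boundedly many lifts of $y$ matter, and we consider one of them. Let $\beta_l$, for $1\le l\le i$, be the barycentric coordinate of the vertex of $\tau_l$ that is not in $\tau_{l-1}$. Let $\alpha\in\R^{d-i}$ collect the barycentric coordinates of all vertices of $\tau_0$ but one. Then $(\alpha,\beta_1,\dots,\beta_l)$ are affine coordinates on $\tau_l$.

We have $\beta(b_0)=0$. The matrix with columns $\beta(b_1),\dots,\beta(b_i)$ is triangular, with entries in $[0,1]$ and diagonal entries at least $1/(2d+2)$, so its inverse is uniformly bounded. Let $(t_0,\dots,t_i)$ be the solution of
\[
\sum_l t_l\beta(b_l)=\beta(y),\qquad \sum_l t_l=1 .
\]
It does not depend on the vectors $\alpha(b_l)$. If a convex combination of the $b_l$ is within $\delta$ of $y$, its coefficients are within $C\delta$ of the $t_l$, and hence
\[
\Big\|\sum_l t_l\alpha(b_l)-\alpha(y)\Big\|\le C\delta .
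\]
Some index $l$ has $t_l\ge1/(d+1)$. For this index, once $\beta(b_l)$ and the other centers are fixed, the inequality confines $\alpha(b_l)$ to a ball of radius $C\delta$ in $\R^{d-i}$. The density of $b_l$ on $\tau_l$ is bounded. Fubini's theorem and a sum over $l$ give \eqref{eq:hit}.
\end{proof}

\begin{lemma}\label{lem:extend}
Let $0\le i<d$, and suppose that $N_i(b)$ carries an embedding. Let $\Sigma$ be the $(d-i-1)$-skeleton of the fixed triangulation, and put $\rho=\dist(\cdot,\Sigma)$. Then $\T^d\setminus\Sigma$ carries a smooth embedding $w$ such that
\begin{equation}\label{eq:tame}
w^*w=P,\qquad \|\partial^a w\|\le C_a\,\rho^{-|a|}\quad\text{for every multi-index }a .
\end{equation}
\end{lemma}

\begin{proof}
Write $N=N_i(b)$. Approximate the embedding uniformly on $N$ by a trigonometric polynomial and average over $\Gamma$. By \eqref{eq:average} and compactness, we obtain a smooth equivariant symbol $u$ on $\T^d$ that is still an embedding over $N$.

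We first construct a retraction onto $N$. Each top-dimensional simplex of the subdivision is the join of a face in $\Sigma$ and a face in $N$. Its points can be written as
\[
\omega=(1-t)\sigma+t\nu,\qquad \sigma\in\Sigma,\quad \nu\in N,\quad 0\le t\le1 .
\]
The function $t$ is piecewise affine, vanishes exactly on $\Sigma$, and satisfies $\rho\le Ct$. Outside $\Sigma$, the displacement $h(\omega)=\nu-\omega\in\R^d$ is well defined, bounded, continuous and equivariant. On each simplex its derivative is bounded by $C/t\le C/\rho$.

Next we transport $u$ along this retraction. Choose unitary connections on $\V$ and on $\T^d\times\C^q$. Choose a lift of each $\gamma\in\Gamma$ to $G\times\{\pm1\}$. These lifts act on both bundles by unitary or antiunitary bundle maps, and we replace each connection by the average of its pullbacks. The connection induced on $\mathrm{Hom}(\V,\C^q)$ depends affinely on the pair. It is therefore an average over the action of $\Gamma$ on that bundle, and so it is invariant. Its parallel transport multiplies on both sides by unitary maps and preserves singular values.

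Let $u_1(\omega)$ be the parallel transport of $uP$ along the segment from $\omega+h(\omega)$ to $\omega$, extended by zero on $\V_\omega^\perp$. Then $u_1$ is an embedding over $\T^d\setminus\Sigma$, and its singular values on $\V$ lie in a compact subset of $(0,\infty)$. It is a smooth function of $(\omega,h(\omega))$, so its Lipschitz constant on the ball of radius $\rho(\omega)/2$ about $\omega$ is at most $C/\rho(\omega)$.

It remains to smooth $u_1$. For a small $\eta>0$, take a Whitney partition of unity $(\chi_l)$ on $\T^d\setminus\Sigma$ \cite[Chapter VI]{stein}. Thus $\chi_l\ge0$ is supported within distance $\eta\rho(\omega_l)$ of a point $\omega_l$, the supports have bounded overlap, and $|\partial^a\chi_l|\le C_{a,\eta}\rho^{-|a|}$. Put
\[
u_2=\Big\langle\sum_l\chi_l\,u_1(\omega_l)\Big\rangle .
\]
This symbol is equivariant, satisfies the derivative bounds in \eqref{eq:tame}, and differs from $u_1$ by at most $C\eta$. For small fixed $\eta$, its singular values on $\V$ are still bounded away from zero. Its normalization \eqref{eq:normalize} then satisfies \eqref{eq:tame}, by the chain rule.
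\end{proof}

\subsection{Bandlimited symbols}\label{subsec:band}

A symbol of degree at most $L$ is a bandlimited function on the torus, so it is reproduced by a kernel of width $1/L$. Fix a real, even Schwartz function $\varphi$ on $\R^d$ whose Fourier transform equals $1$ on $[-1,1]^d$ and is supported in $[-2,2]^d$. Define
\[
(K_LF)(\omega)=\int_{\R^d}F(\omega-y/L)\,\varphi(y)\,dy .
\]
Then $K_LF$ has degree at most $2L$, and $K_LF=F$ when $F$ has degree at most $L$.

\begin{lemma}\label{lem:approx}
Let $m\ge1$ and $\rho>0$. Suppose that $\|F\|\le A$ almost everywhere, and that $\|\partial^aF\|\le A\rho^{-|a|}$ for $|a|\le m$ on the ball of radius $\rho$ about $\omega$. Then
\[
\|K_LF(\omega)-F(\omega)\|\le C_mA\,(1+L\rho)^{-m}.
\]
\end{lemma}

\begin{proof}
We may assume $L\rho\ge1$. The difference between $F(\omega-z)$ and its Taylor polynomial of degree $m-1$ at $z=0$ is at most $C_mA(\|z\|/\rho)^m$. For $\|z\|<\rho$ this is Taylor's theorem, and for larger $z$ both terms obey the bound separately. Integrate against $\varphi(y)$ with $z=y/L$. The integral of $\varphi$ is $1$ and all its higher moments vanish.
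\end{proof}

The next lemma turns a bound on the risk into a bound on the set where the encoder fails. It needs no bound on the weights.

\begin{lemma}\label{lem:bad}
Let $(E,D)$ be an autoencoder of radius $R$ with excess risk $\varepsilon$, and let $B$ be the set of $\omega$ at which $E(\omega)$ is not injective on $\V_\omega$. For all sufficiently large $R$, the set $B$ is covered by at most $C(R^d\varepsilon+R^{-d})$ balls of radius $1/R$.
\end{lemma}

\begin{proof}
We find a symbol $F$ of degree at most $3R$ such that
\begin{equation}\label{eq:F}
\|F\|\ge c\ \text{ on }B,\qquad \int\|F\|^2\le C(\varepsilon+R^{-2d}).
\end{equation}
At each $\omega\in B$ there is a unit vector $v\in\V_\omega$ with $DEv=0$.

In case (a), take $F=DE-K_RP$. Lemma \ref{lem:approx} gives $\|K_RP-P\|\le CR^{-d}$, Lemma \ref{lem:pca} gives $\|DE-P\|^2\le Ce$, and $\|DE-P\|\ge1$ on $B$. In case (b), take $F=(I-DE)S$. Then $\|F\|^2\le\lambda_1e$. Moreover $v=Sv'$ with $\|v'\|\le1/\lambda_r$, and $Fv'=v$. This proves \eqref{eq:F} in both cases.

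Let $\omega_1,\dots,\omega_k$ be a maximal $1/R$-separated subset of $B$, and put $L=3R$. The identity $F=K_LF$ and the Cauchy--Schwarz inequality give
\[
\|F(\omega_l)\|^2\le\|\varphi\|_{L^1}\int_{\R^d}\|F(y)\|^2L^d\,|\varphi(L(\omega_l-y))|\,dy .
\]
The sum of $|\varphi(L(\omega-y))|$ over all lifts $\omega$ of all the $\omega_l$ is bounded uniformly in $y$, by separation and the decay of $\varphi$. We obtain the Plancherel--P\'olya inequality $\sum_l\|F(\omega_l)\|^2\le CR^d\int\|F\|^2$. By \eqref{eq:F} this bounds $k$, and the balls of radius $1/R$ about the $\omega_l$ cover $B$.
\end{proof}

\subsection{The rate of convergence}\label{subsec:law}

We can now identify the obstruction degree with the exponent of the excess risk.

\begin{theorem}\label{thm:main}
Let $S$ be separated, and let $j$ be the obstruction degree for the given latent space.
\begin{enumerate}
\item[(i)] If $j<\infty$, then $cR^{-j}\le\Ex(R)\le CR^{-j}$ for all $R\ge1$.
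\item[(ii)] If $j=\infty$, then $\Ex(R)=O(R^{-m})$ for every $m$. If $S$ is also real analytic, then $\Ex(R)=O(e^{-cR})$.
\end{enumerate}
The upper bounds are achieved with tied weights, $D=E^*$.
\end{theorem}

\begin{proof}
The function $\Ex$ is finite and nonincreasing, so it suffices to consider large $R$.

We begin with the lower bound. Suppose that an autoencoder of radius $R$ has excess risk at most $c_1R^{-j}$. If $c_1$ is small and $R$ is large, the set $B$ of Lemma \ref{lem:bad} is covered by at most $c_0R^{d-j}$ balls of radius $1/R$. By Lemma \ref{lem:avoid}, the encoder is an embedding over some $N_j(b)$. If $j=d$, this is an embedding over the whole torus. If $j<d$, Lemma \ref{lem:extend} gives an embedding outside an invariant polyhedron of codimension $j+1$. Both conclusions contradict the definition of $j$.

The upper bound is trivial for $j=0$, so let $1\le j\le d$. There is an embedding outside a polyhedron of codimension $j$. That polyhedron is covered by $C\delta^{j-d}$ balls of radius $\delta$, which is fewer than $c_0\delta^{j-1-d}$ when $\delta$ is small. Lemmas \ref{lem:avoid} and \ref{lem:extend}, with $i=j-1$, give an embedding $w$ that satisfies \eqref{eq:tame} outside a polyhedron $\Sigma$ of codimension $j$. Set
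\begin{equation}\label{eq:construction}
E=\langle K_Lw\rangle,\qquad D=E^*,\qquad L=c_2R,
\end{equation}
with $c_2$ so small that $E$ has degree at most $R$. The distance $\rho$ to $\Sigma$ is $\Gamma$-invariant. Lemma \ref{lem:approx}, applied with radius $\rho/2$, and \eqref{eq:average} give
\[
\|E-w\|\le C(1+R\rho)^{-d-1}.
\]
The quantity $e$ is a Lipschitz function of $E$ on bounded sets and vanishes at $E=w$, so it obeys the same bound. Since $|\{\rho\le t\}|\le Ct^j$, summing over dyadic ranges of $R\rho$ yields
\[
\int e\le C\sum_{l\ge0}2^{-l(d+1)}(2^l/R)^j\le CR^{-j}.
\]

Finally, let $j=\infty$. Uniform approximation and averaging give an embedding over $\T^d$ that is a trigonometric polynomial. Its normalization $w$ is smooth, and real analytic if $S$ is. Its Fourier coefficients thus decay faster than every power, or exponentially. The same is true of $\sup\|K_Lw-w\|$ as $L\to\infty$, and \eqref{eq:construction} proves (ii).
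\end{proof}

\begin{remark}\label{rem:wannier}
The proof of part (ii) is the usual argument that a trivial Bloch bundle has localized Wannier functions \cite{panati}. The closest precedent for part (i) is the localization dichotomy of Monaco, Panati, Pisante and Teufel \cite{monaco}. For complex bundles over $\T^2$ and $\T^3$, they show that frames of Sobolev regularity $H^s$ exist for all $s<1$, and that an $H^1$ frame forces the Chern numbers to vanish. Truncating their frames gives a squared error of order $R^{-2+\epsilon}$.

That theorem concerns exact orthonormal frames. A lower bound on the risk has to cover all pairs $(E,D)$, which may vary with $R$ and need not be orthogonal or uniformly bounded. Theorem \ref{thm:main} covers them, loses no factor in the rate, and allows arbitrary dimensions and crystallographic symmetries. For such symmetries, the qualitative obstruction is the subject of \cite{bradlyn,po}.
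\end{remark}

The lower bound also constrains smooth nonlinear networks on weak signals.

\begin{corollary}\label{cor:nonlinear}
Let $j<\infty$. Let $F$ be the composition of an equivariant encoder and decoder, possibly nonlinear. Suppose that each of them computes its output at a site as a differentiable function of its input within radius $R\ge1$. Then
\[
\liminf_{t\to0}\ t^{-2}\,\mathbb{E}\,\|t\xi(0)-F(t\xi)(0)\|^2\ \ge\ \int\sum_{i>q}\lambda_i\,d\omega+cR^{-j},
\]
where $c$ does not depend on the network.
\end{corollary}

\begin{proof}
If $F(0)\ne0$, the left side is infinite by Fatou's lemma. Otherwise $F(t\xi)(0)/t\to(DE\xi)(0)$ almost surely, where $E$ and $D$ are the derivatives of the encoder at the zero field and of the decoder at its code. Both base points are $G$-invariant, so $(E,D)$ is an autoencoder of radius $R$. Apply Fatou's lemma and Theorem \ref{thm:main}.
\end{proof}

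\subsubsection{Ordinary convolutions}

When $G=\Z^d$, the only condition in \eqref{eq:equivariant} is that the filters are real. We use the following classification results for smooth projections on $\T^d$ with $P(-\omega)=\overline{P(\omega)}$ \cite{denittis,fiorenza}. If $d\le3$, or if $P$ has rank one, the range of $P$ has a continuous orthonormal frame satisfying $v(-\omega)=\overline{v(\omega)}$. If $d=4$, there are such projections with nonzero second Chern class.

\begin{corollary}\label{cor:ordinary}
Let $G=\Z^d$ and let $S$ be separated. If $d\le3$, then $j=\infty$. If $d\ge4$, then $\Ex(R)=O(R^{-4})$, and this order is exact whenever $q=r$ and the second Chern class of $\V$ is nonzero.
\end{corollary}

\begin{proof}
The adjoint of a frame as above, padded with zero rows, is an embedding. This settles $d\le3$.

Let $d\ge4$. The rank-one result gives a unit section of $\det\V$ that is compatible with conjugation. The orthonormal frames of $\V$ with this determinant form a bundle with fiber $SU(r)$, which is $2$-connected. The fixed points of $\omega\mapsto-\omega$ are vertices of the triangulation, so the involution acts freely on $N_3(b)$. The quotient bundle over the three-dimensional complex $N_3(b)/\{\pm1\}$ has a section. Hence $N_3(b)$ carries an embedding, and $j\ge4$ by Lemma \ref{lem:extend}.

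Suppose that $q=r$ and $j>4$. Almost every translate of a coordinate $4$-torus misses a given polyhedron of codimension at least $5$, and $\V$ is trivial over such a translate. These tori generate $H_4(\T^d,\Z)$, so the second Chern class vanishes.
\end{proof}

The rate $R^{-4}$ occurs in every dimension $d\ge4$: pull back a nontrivial $P$ from $\T^4$ and take $S=I+P$.

\subsubsection{Steerable convolutions}

Let $G=\Z^2\rtimes D_4$ be the symmetry group of the square lattice. The data consists of a vector field $(\xi_1,\xi_2)$ and a scalar field $\xi_3$. The row
\[
\ell(\omega)=\big(i\sin\omega_1,\ i\sin\omega_2,\ \cos\omega_1+\cos\omega_2-1\big)
\]
is the symbol of an equivariant $3\times3$ convolution with scalar output. It adds the divergence of the vector field to an isotropic filter of the scalar field. Since $\ell$ never vanishes,
\begin{equation}\label{eq:example}
S=\|\ell\|^2I-\ell^*\ell
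\end{equation}
is an equivariant trigonometric polynomial of constant rank $2$. The Gaussian field with this spectral density is $G$-invariant and satisfies the constraint $\ell\xi=0$. We compress its three channels to two.

\begin{corollary}\label{cor:steerable}
For the field \eqref{eq:example} and $q=2$, the following hold.
\begin{enumerate}
\item[(i)] Some ordinary convolutional autoencoder of finite radius has risk zero.
\item[(ii)] For every standard latent space, $G$-equivariant autoencoders satisfy $\Ex(R)\ge cR^{-2}$.
\item[(iii)] A latent space of one scalar and one pseudoscalar gives $\Ex(R)\le CR^{-2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) In the variables $z_k=e^{i\omega_k}$, and with $y=\frac12(z_1+z_1^{-1})-1$,
\[
2\ell=\big(z_1-z_1^{-1},\ z_2-z_2^{-1},\ 2y+z_2+z_2^{-1}\big).
\]
We apply invertible column operations over $\R[z_1^{\pm1},z_2^{\pm1}]$. Adding the second entry to the third and halving gives $z_2+y$. Multiplying the second entry by $z_2$ and subtracting $(z_2-y)(z_2+y)$ gives $y^2-1$. This does not vanish at $z_1=\pm1$, so it is coprime to the first entry in $\R[z_1^{\pm1}]$. The Euclidean algorithm now produces a unit entry. Hence $\ell W=(1,0,0)$ for a real Laurent polynomial matrix $W$ whose inverse is of the same kind.

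Let $D$ consist of the last two columns of $W$, and $E$ of the last two rows of $W^{-1}$. Then $I-DE$ is the first column of $W$ times $\ell$, and $\ell S=0$.

(ii) By Theorem \ref{thm:main}, it suffices to rule out an embedding over all of $\T^2$. Let $g$ be the half-turn $x\mapsto-x$. The map $v\mapsto\overline{U_g(\omega)v}$ is an antilinear involution of each fiber $\V_\omega$, and its fixed vectors form a real plane bundle. The same is true in the latent space. By \eqref{eq:equivariant}, an embedding would give an isomorphism between these two real bundles.

For the data, $U_g=\diag(-1,-1,1)$. The fixed vectors in $\V_\omega$ are $(ia_1,ia_2,a_3)$, where $a\in\R^3$ is orthogonal to
\[
\nu(\omega)=(-\sin\omega_1,\ -\sin\omega_2,\ \cos\omega_1+\cos\omega_2-1)/\|\ell(\omega)\| .
\]
The real bundle is thus $\nu^*TS^2$. The north pole has the single preimage $\omega=0$, which is regular. So $\nu$ has degree $\pm1$, and the Euler number is $\pm2$.

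In a standard latent space, $g$ acts by a permutation $\sigma$ on the $\Z^2$-orbits of sites. The only nonzero block in block column $k$ of $U_g'(\omega)$ lies in block row $\sigma(k)$, and equals $e^{i\omega\cdot t_k}O_k$, with $t_k\in\Z^2$ and $O_k$ real orthogonal. The relation $g^2=1$ forces $t_{\sigma(k)}=t_k$. Hence $U_g'=O\Lambda^2$, where $O$ is constant and commutes with $\Lambda(\omega)=\diag(e^{i\omega\cdot t_k/2}I)$. A vector $v$ is fixed exactly when $v'=\Lambda v$ satisfies $\overline{v'}=Ov'$, and this condition does not involve $\omega$. The real latent bundle therefore becomes trivial on the fourfold cover $\R^2/4\pi\Z^2$. On that cover, the data bundle has Euler number $\pm8$. The two are not isomorphic.

(iii) Write $\ell=(\ell_1,\ell_2,\ell_3)$ and encode $v\in\C^3$ by
\[
\ell_3(\ell_1v_1+\ell_2v_2)-v_3\qquad\text{and}\qquad \ell_1v_2-\ell_2v_1 .
\]
These are a scalar and a pseudoscalar. If both vanish and $\ell v=0$, then $(1+\ell_3^2)v_3=0$. Hence $v_3=0$ and $\ell_1v_1+\ell_2v_2=0$, which forces $v=0$ unless $\sin\omega_1=\sin\omega_2=0$. We have an embedding outside four points, so $j=2$.
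\end{proof}

\begin{remark}
The Euler class used in (ii) is known in physics as an obstruction of fragile type \cite{ahn,po}, and the link between finite filters and free modules used in (i) is developed in \cite{read}. The slow rate is not confined to this one distribution. Projections at operator distance less than $1$ have equivariantly isomorphic ranges. Parts (ii) and (iii) therefore hold for every smooth equivariant spectral density that is uniformly close to $S+I$. For all these densities, the excess risk of ordinary convolutions decays faster than every power, by Corollary \ref{cor:ordinary}.
\end{remark}

\begin{remark}
The group does act on the code of the lossless autoencoder in (i), by the operators $E\pi(g)D$. Corollary \ref{cor:steerable} is thus compatible with results that recover some group action on the hidden layers of an equivariant network. It shows that the action which is needed may be unavailable to a steerable architecture.
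\end{remark}

\subsection{Strides and aliasing}\label{subsec:stride}

Many autoencoders compress by downsampling. Consider a centered stationary scalar field on $\Z^d$ with a smooth, positive and even spectral density $f$. The encoder applies $q$ real filters with stride $s\ge2$. The decoder upsamples, applies $q$ real filters, and adds the results. All filters have radius at most $R$, and no symmetry other than translation is imposed.

Put $n=s^d$, assume $1\le q<n$, and let $A\subset\T^d$ be the group of the $n$ points with $s\alpha=0$. The points $\omega+\alpha$, for $\alpha\in A$, are the \emph{aliases} of $\omega$. If the encoding and decoding filters have symbols $\sqrt n\,H_k$ and $\sqrt n\,H_k'$, the risk per cell of $n$ sites is \eqref{eq:risk} with
\begin{equation}\label{eq:alias}
E=\big[H_k(\omega+\alpha)\big]_{k,\alpha},\qquad D=\big[H'_k(\omega+\alpha)\big]_{\alpha,k},\qquad S=\diag\big(f(\omega+\alpha)\big)_\alpha .
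\end{equation}
We define $e$ and $\Ex(R)$ as before. The ideal autoencoder keeps the $q$ strongest aliases, so it is a bandpass filter with a sharp edge. The gap $\lambda_q-\lambda_{q+1}$ closes along that edge, and Theorem \ref{thm:main} does not apply.

\begin{definition}
The aliases of $f$ \emph{cross transversally} if the following holds for $l=1$ and $l=2$. Whenever $f(\omega+\alpha_0)=\dots=f(\omega+\alpha_l)$ for distinct $\alpha_0,\dots,\alpha_l\in A$, the vectors $\nabla f(\omega+\alpha_k)-\nabla f(\omega+\alpha_0)$, for $1\le k\le l$, are linearly independent.
\end{definition}

\begin{example}
Take $s=2$ and the autoregressive image model $f(\omega)=f_1(\omega_1)f_2(\omega_2)$, where $f_k(t)=(1-2a_k\cos t+a_k^2)^{-1}$ and $0<a_1<a_2<1$. Put $u_k=\log f_k(\omega_k)-\log f_k(\omega_k+\pi)$. Two aliases tie where $u_1=0$, $u_2=0$ or $u_1=\pm u_2$, and three tie where $u_1=u_2=0$. The derivative of $u_k$ vanishes only where $|u_k|=2\log\frac{1+a_k}{1-a_k}$. These two values are distinct and nonzero, so the aliases cross transversally.
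\end{example}

\begin{theorem}\label{thm:stride}
If the aliases of $f$ cross transversally, then for every $\epsilon>0$ and all $R\ge1$,
\[
cR^{-2}\le\Ex(R)\le C_\epsilon R^{-2+\epsilon}.
\]
\end{theorem}

\begin{proof}
Let $W_t$ be the set of $\omega$ at which two of the values $f(\omega+\alpha)$ lie in an interval of length $t$, and define $W_t'$ in the same way with three values. Transversality and compactness give
\begin{equation}\label{eq:walls}
|W_t|\le Ct,\qquad |W_t'|\le Ct^2 .
\end{equation}
Let $\Omega_k$ be the set where $f(\omega)=\lambda_k(\omega)$. These sets are symmetric under $\omega\mapsto-\omega$. Up to null sets, they partition $\T^d$, and so do the $A$-translates of each one. In particular, $\Omega=\Omega_1\cup\dots\cup\Omega_q$ has measure $q/n$.

\emph{Lower bound.} Suppose that $\int e\le\eta^2R^{-2}$ with $\eta>0$. The diagonal entry $m=(DE)_{00}$ has degree at most $2R$. In Lemma \ref{lem:pca}, we have $P_{00}=1_\Omega$ almost everywhere and $Q_{00}\in[0,1]$. If $m_0(\omega)$ is the point of $[0,1]$ nearest to $m(\omega)$, that lemma gives
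\begin{equation}\label{eq:two}
|m-m_0|^2\le Ce,\qquad (\lambda_q-\lambda_{q+1})\,|m-1_\Omega|^2\le Ce .
\end{equation}
Let $X=\{|m-1_\Omega|\ge\frac13\}$. The second inequality and \eqref{eq:walls} imply $|X|\le Ct+C\eta^2/(tR^2)$ for every $t>0$. Hence $|X|\le C\eta/R$.

Now write $m=K_{2R}m_0+K_{2R}(m-m_0)$. The gradient of the first term is bounded by $CR$. By \eqref{eq:two}, the gradient of the second has $L^1$ norm at most $CR\|m-m_0\|_{L^1}\le C\eta$. Thus $\int_X\|\nabla m\|\le C\eta$.

Let $\tilde m$ be the real part of $m$, truncated to $[\frac13,\frac23]$. Outside $X$, it equals $\frac13(1+1_\Omega)$ and its gradient vanishes almost everywhere. The $L^1$ Poincar\'e inequality shows that $\tilde m$ is within $C\eta$ of a constant in $L^1$, and hence so is $1_\Omega$. Since $0<|\Omega|<1$, this forces $\eta\ge c$.

\emph{Upper bound.} We smooth the indicators of the $\Omega_k$ at a small scale $h$. Where two aliases exchange ranks, this can make two channels linearly dependent, so we first construct phases that keep them apart.

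A point with $2\omega=0$ cannot tie with another alias $\omega+\alpha$. Indeed, $\nabla f(\omega)=0$ because $f$ is even. If $2\alpha=0$, then also $\nabla f(\omega+\alpha)=0$. Otherwise $\omega-\alpha$ joins the tie, and $\nabla f(\omega-\alpha)=-\nabla f(\omega+\alpha)$. Both cases contradict transversality.

Cut each coordinate circle at the points $\pm(l+u)\pi/N$, for $0\le l<N$, where $u\in[\frac14,\frac34]$. This divides $\T^d$ into boxes that are permuted by $\omega\mapsto-\omega$. Call a box \emph{central} if it is mapped to itself; it then contains a point with $2\omega=0$. Fix $N$ so large that no box contains two aliases of the same point, and that $|f(\omega)-f(\omega+\alpha)|\ge c$ on central boxes for all $\alpha\ne0$. Let $\theta_0$ be an odd function that is constant on boxes and takes distinct values in $(-1,1)$ on the noncentral ones. These values can be chosen independently of $u$.

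Let $C_0$ be twice the Lipschitz constant of $f$, and let $J$ be the set of points that have an alias within distance $h$ of a cut. For uniformly random $u$, any given point lies in $J$ with probability at most $Ch$. By \eqref{eq:walls}, we can choose $u$ so that
\[
B=W'_{2C_0h}\cup(J\cap W_{C_0h})
\]
has measure at most $Ch^2$.

Convolve $1_{\Omega_k}$ and $\theta_0$ with an even, nonnegative mollifier of radius $h$, and call the results $\chi_k$ and $\theta$. Define the $q\times n$ matrix
\[
Y(\omega)=\big[\chi_k(\omega+\alpha)\,e^{ik\theta(\omega+\alpha)}\big]_{k\le q,\ \alpha\in A}.
\]
Its derivatives of order $a$ are $O(h^{-|a|})$.

Fix $\omega\notin B$, and order its aliases by decreasing value of $f$. Group them into maximal runs in which consecutive values differ by at most $C_0h$. Each run has one or two members. The $n\times n$ matrix $[\chi_k(\omega+\alpha)]$ is doubly stochastic, and a nonzero entry satisfies $|f(\omega+\alpha)-\lambda_k(\omega)|\le C_0h$. It is therefore block diagonal, with blocks $(1)$ and $\left(\begin{smallmatrix}t&1-t\\1-t&t\end{smallmatrix}\right)$, where $0\le t\le1$.

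The blocks of $Y$ are accordingly of three kinds. A run of one member among the first $q$ ranks gives a number of modulus $1$. A run with ranks $q$ and $q+1$ gives a row of squared norm at least $\frac12$. A run of two members $\omega+\alpha$, $\omega+\beta$ among the first $q$ ranks gives a $2\times2$ block whose determinant has modulus
\[
\big|t^2e^{i\theta(\omega+\beta)}-(1-t)^2e^{i\theta(\omega+\alpha)}\big| .
\]
In the last case $\omega\in W_{C_0h}\setminus J$. For small $h$, the two aliases lie in different noncentral boxes, and $\theta=\theta_0$ at both of them. The determinant is thus bounded away from zero. We conclude that the spectrum of $YY^*$ lies in a fixed interval $[c,C]$ outside $B$.

Choose a smooth, compactly supported real function $\psi$ that equals $x^{-1/2}$ on this interval, and set $w=\psi(YY^*)Y$. The matrix $YY^*$ is $A$-periodic and is conjugated by $\omega\mapsto-\omega$. Hence $w$ has the form of $E$ in \eqref{eq:alias}, with real filters, and $\|\partial^aw\|\le C_ah^{-|a|}$ everywhere.

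Outside $B$, the matrix $w^*w$ projects onto the range of $Y^*$. This is the span of the $q$ leading coordinates, except that the $q$th may be mixed with the next when they form a run. For the pair $(w,w^*)$ we thus have $e\le C_0h\,1_{W_{C_0h}}$ outside $B$, and $e\le C$ on $B$. Therefore $\int e\le Ch^2$.

Finally, assume $\epsilon<1$, take $h=R^{-1+\epsilon/2}$ with $R$ large, and put $E=K_{R/2}w$ and $D=E^*$. This is an autoencoder of the form \eqref{eq:alias} with real filters of radius $R$. Lemma \ref{lem:approx} gives $\|E-w\|=O(R^{-p})$ for every $p$, so its excess risk is at most $C_\epsilon R^{-2+\epsilon}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

For a fully connected linear autoencoder, the eigenvalues of the covariance determine the least risk. We have shown that a convolutional autoencoder is also sensitive to the way in which the eigenspaces vary with the frequency. With obstruction degree $1\le j<\infty$, excess risk $\varepsilon$ requires a receptive field of order $\varepsilon^{-1/j}$, and that size suffices. With no obstruction and an analytic spectral density, a radius of order $\log(1/\varepsilon)$ is enough. Corollary \ref{cor:steerable} shows that imposing a true symmetry of the data on the latent space can turn a finite radius into an unbounded one. Theorem \ref{thm:stride} shows that ordinary downsampling also has a polynomial cost.

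The results have several limits. They concern the best attainable population risk, and say nothing about whether training finds it. Nonlinear networks are covered only in the weak-signal limit of Corollary \ref{cor:nonlinear}. Eigenvalue crossings are treated only for scalar data with transversal aliases, and there the upper bound exceeds the lower bound by a factor $R^\epsilon$. Removing this factor, and finding the exponent for an arbitrary analytic spectral density without a gap, are left open.

\end{document}
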